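# Diffraction of training data: learning a hidden layer from a superposition of smooth inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network can be handed its training data as a quantum superposition, but efficient algorithms that exploit this are known mainly for single neurons and special input distributions. Here we show that the superposition exposes a whole layer. The inputs are real vectors from an unknown density with polynomially bounded Fisher information and second moment, and the learner receives copies of the superposition over this density. One fixed measurement of each feature recovers, in polynomial time, every first-layer threshold neuron that forms an inverse-polynomial piece of the boundary between labels. This holds for any depth and any number of outputs. When the density is also log-concave, we learn intersections and decision lists of halfspaces in polynomial time, as well as ReLU networks with one hidden layer, bounded weights and one finely rounded real output. If in addition the hidden qubits of the labelling network stay entangled with the data, though out of the learner's reach, we learn every threshold network with one hidden layer, with arbitrary weights. Assuming that learning with errors is hard for a superpolynomial modulus, classical examples suffice neither for the decision lists nor for the ReLU networks, and the last result does not extend to two hidden layers.

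---

Much of the difficulty of training a neural network lies in its hidden neurons. Once they are known, a single output layer can be fitted by linear programming. A labelled example, however, says nothing directly about which hidden neuron was responsible for its label.

Quantum computation offers another way to present data. Cao, Guerreschi and Aspuru-Guzik [1] built feedforward networks with one qubit per neuron and trained them on a superposition of inputs and outputs. Their evidence was numerical and concerned two small Boolean functions. In their procedure the data registers act only as controls or are measured in the computational basis, so measuring them at the start would change none of the statistics. This leaves open what the coherence of the data can do for a network with hidden neurons.

Superpositions of this kind are the quantum examples of Bshouty and Jackson [2]. Under the uniform distribution they give polynomial-time algorithms for DNF formulas [2] and noisy linear equations [3], and a quasi-polynomial algorithm for depth-three circuits [4]. For real inputs, Lewis, Gilboa and McClean [5] learn one periodic neuron under Gaussian and related distributions. Krivcenko, Nguyen and de Wolf [6] learn one threshold neuron under the Gaussian distribution. Under arbitrary distributions, one hidden layer is cryptographically hard [7].

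With classical examples, the algorithms known to us for intersections of $k$ halfspaces under Gaussian or log-concave inputs are superpolynomial in $k$ [8,9]. ReLU networks with positive coefficients can be learned in polynomial time under Gaussian inputs [10]. Stronger results hold for learners that choose their own inputs and can search for the boundaries of neurons [11–13].

Here we show that a passive learner can find those boundaries without knowing the input distribution. The labels cut the wave function of the input along the hyperplanes of the first layer, and a wave with a sharp edge diffracts at right angles to it. The underlying principle is that localized Fourier transforms detect the position and direction of singularities. It comes from microlocal analysis [14], and Liu [15] used it in a quantum algorithm for finding the centre of a ball. Our contribution is a polynomial guarantee for arbitrary arrangements of neurons under unknown densities, together with the learning theorems that follow from it.

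## Construction of the measurement

Call a probability density $D$ on $\mathbb R^n$ **$\Lambda$-smooth** if $\sqrt D$ has a weak gradient and
$$4\int|\nabla\sqrt D|^2\le\Lambda^2,\qquad \int|x|^2D\le\Lambda^2 .$$
The first quantity is the Fisher information. The two bounds force $n\le\Lambda^2$. Adding Gaussian noise of variance $\rho^2$ to each feature of any distribution makes its Fisher information at most $n/\rho^2$. No independence between features is assumed.

The first layer consists of $k$ threshold neurons
$$h_j(x)=\operatorname{sign}\theta_j(x),\qquad \theta_j(x)=u_j\cdot x-b_j,\qquad |u_j|=1 .$$
We compare their hyperplanes in the metric $\min_\pm(|u\mp u'|+|b\mp b'|)$.

A **record** $F(x)$ is any function of $(h_1(x),\dots,h_k(x))$. The learner receives copies of
$$|\Psi\rangle=\int\sqrt{D(x)}\,|x\rangle|F(x)\rangle\,dx. \tag{1}$$
Logarithmically many qubits per feature suffice to represent this state (Appendix G). For a network with output $y(x)$, two records are of particular interest.

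- In the **clean state**, $F=y$. This is the usual quantum example.
- In the **forward-pass state**, $F$ consists of $y$ and all hidden values, but the learner holds only the input and output registers. This is what the layout of [1] produces with ideal threshold neurons, since its hidden qubits are not uncomputed.

Let $\phi(z)=(2\pi)^{-n/4}e^{-|z|^2/4}$ and fix a small width $s$. We measure a centre $c$ and a frequency $\omega$, with outcome density
$$P(c,\omega)=(2\pi)^{-n}\left\|\int\phi(z)\sqrt{D(c+sz)}\,|F(c+sz)\rangle\,e^{-i\omega\cdot z}\,dz\right\|^2. \tag{2}$$
This is heterodyne detection, applied to each feature separately. It does not touch the record.

Usually the window around $c$ meets no hyperplane and $|\omega|\approx\sqrt n/2$. Occasionally $\omega$ is far larger, and we call such an outcome a **flash**. Each flash proposes the hyperplane through $c$ with normal $\omega$. The algorithm collects these proposals and removes near-duplicates.

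A neuron that never affects the record cannot be found, so we need a measure of its effect. Consider the points $x$ of its hyperplane such that, within the ball of radius $\gamma$ around $x$, the record is constant on each side and the two values differ. The neuron is **$\gamma$-visible** if the surface integral of $D$ over these points is at least $\gamma$. The following guarantee is proved in Appendices A–C.

**Theorem 1.** *Let $D$ be an unknown $\Lambda$-smooth density, let $F$ be any function of $k$ threshold neurons, and let $\gamma,\delta,\eta\in(0,1/4)$. From copies of (1), in time $\mathrm{poly}(\Lambda,k,1/\gamma,1/\delta,1/\eta)$, one can compute a list of hyperplanes such that, with probability at least $1-\eta$:*

1. *the list has at most $k$ members, each within $\delta$ of a neuron;*
2. *every $\gamma$-visible neuron is within $\delta$ of a member.*

The running time does not depend on the layers above the first or on the number of outputs.

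## Feedforward neural network

Now take one hidden layer of $k$ threshold neurons, followed by $m$ threshold outputs. All weights are arbitrary real numbers, and no margin is assumed.

One special case is a **decision list of halfspaces**. It returns a label $y^{(j)}\in\{\pm1\}^m$ for the first $j$ with $\theta_j(x)>0$, and a default label if there is none. Output weights $\pm2^{-j}$ realize such a list. Intersections and unions of $k$ halfspaces are examples.

**Theorem 2.** *Let $D$ be an unknown $\Lambda$-smooth density and let $y$ be a threshold network with one hidden layer of $k$ neurons and $m$ outputs. In each case below, an algorithm returns, with probability at least $1-\eta$, a network $\hat y$ with one hidden layer of at most $k$ neurons such that $\Pr_D[\hat y\ne y]\le\epsilon$.*

*(a) $D$ is log-concave and the learner receives the forward-pass state.*

*(b) The learner receives the clean state and every hidden neuron is $\gamma$-visible.*

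*(c) $D$ is log-concave, $y$ is a decision list of halfspaces, and the learner receives the clean state.*

*The time is $\mathrm{poly}(\Lambda,k,m,1/\epsilon,1/\eta)$, and in case (b) it is also polynomial in $1/\gamma$.*

The proof is in Appendix D. Cases (a) and (c) need no visibility, separation or general position of the neurons. Entanglement with discarded qubits usually destroys a quantum advantage, but in case (a) it is what makes the neurons diffract.

## Rectified linear network

A real output can be converted into a phase, and a kink in the phase diffracts as an edge does. Consider
$$f(x)=\sum_{j=1}^k a_j\max\{0,\theta_j(x)\},\qquad \sum_j|a_j|\le1,\quad |b_j|\le\Lambda. \tag{3}$$
The coefficients may have either sign. Larger coefficients are handled by rescaling $\epsilon$.

**Theorem 3.** *Let $D$ be an unknown $\Lambda$-smooth log-concave density and let $f$ be as in (3). Suppose the learner receives copies of $\int\sqrt{D(x)}\,|x\rangle|\bar f(x)\rangle dx$, where $\bar f$ is $f$ rounded to a multiple of $\tau$, and $\tau$ is below a suitable inverse polynomial in $\Lambda,k,1/\epsilon,1/\eta$. Then in time $\mathrm{poly}(\Lambda,k,1/\epsilon,1/\eta,1/\tau)$ one can find $\hat f$, a combination of at most $k$ ReLU neurons and an affine function, such that $\mathbb E_D|\hat f-f|\le\epsilon$ with probability at least $1-\eta$.*

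The proof is in Appendix E.

## Limits of learning

We use the learning with errors (LWE) assumption with short secrets [16,17] and a superpolynomial modulus. Let $q\le2^n$ be a power of two that is superpolynomial in $n$. Draw the entries of a secret $\sigma\in\mathbb Z^n$, and an error $e$ for each sample, from a distribution on the integers in $[-n,n]$. The assumption is that, for some such choice, no polynomial-time quantum algorithm distinguishes samples $(a,\sigma\cdot a+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^n$, from uniform samples.

**Theorem 4.** *Under this assumption, no polynomial-time quantum algorithm learns any of the following to arbitrary inverse-polynomial error, even with an arbitrary efficiently evaluable hypothesis:*

*(i) the decision lists of Theorem 2(c), or the networks of Theorem 3, from classical examples with Gaussian inputs;*

*(ii) threshold networks with two hidden layers, from the forward-pass state with Gaussian inputs;*

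*(iii) threshold networks with one hidden layer, from the forward-pass state under all $\mathrm{poly}(n)$-smooth densities.*

The advantage over classical data is therefore superpolynomial under LWE. Moreover, neither the depth restriction nor log-concavity can simply be removed from Theorem 2(a). The reductions, given in Appendix F, adapt known ones [18–21].

## Discussion

A superposition of smooth data reveals individual hidden neurons, through a measurement that is neither adaptive nor collective. Three limitations remain.

1. ***Source of the data.*** The state must be a superposition over the density itself. By Theorem 4(i), it cannot in general be prepared efficiently from classical examples. Superpositions over sparse random subsets also behave very differently from (1) [22].

2. ***Invisible neurons.*** We do not prove that every threshold network with one hidden layer is learnable from the clean state under log-concave inputs. A neuron can matter to the output layer even though the output never changes across its hyperplane. Theorem 2(c) overcomes this only for decision lists.

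3. ***Cost and noise.*** The exponents below are very large and have not been optimized. We assume exact labels and ideal neurons, without the amplitude distortion of the repeat-until-success circuits of [1].

## References

[1] Y. Cao, G. G. Guerreschi, A. Aspuru-Guzik, arXiv:1711.11240.
[2] N. Bshouty, J. Jackson, SIAM J. Comput. 28 (1999).
[3] A. Grilo, I. Kerenidis, T. Zijlstra, Phys. Rev. A 99, 032314 (2019).
[4] S. Arunachalam, A. Dutt, A. Gheorghiu, M. de Oliveira, arXiv:2509.14461.
[5] L. Lewis, D. Gilboa, J. McClean, arXiv:2503.20879.
[6] A. Krivcenko, T. Nguyen, R. de Wolf, arXiv:2609.40331.
[7] S. Arunachalam, A. Grilo, A. Sundaram, SIAM J. Comput. 50 (2021).
[8] A. Klivans, R. O'Donnell, R. Servedio, FOCS 2008.
[9] S. Vempala, J. ACM 57 (2010).
[10] Z. Zheng, arXiv:2610.25116.
[11] E. Baum, IEEE Trans. Neural Networks 2 (1991).
[12] S. Kwek, L. Pitt, Algorithmica 22 (1998).
[13] S. Chen, A. Klivans, R. Meka, NeurIPS 2021.
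[14] A. Córdoba, C. Fefferman, Comm. Partial Differential Equations 3 (1978).
[15] Y.-K. Liu, *Quantum algorithms using the curvelet transform*, STOC 2009.
[16] O. Regev, J. ACM 56 (2009).
[17] B. Applebaum, D. Cash, C. Peikert, A. Sahai, CRYPTO 2009.
[18] A. Klivans, A. Sherstov, J. Comput. Syst. Sci. 75 (2009).
[19] A. Banerjee, C. Peikert, A. Rosen, EUROCRYPT 2012.
[20] J. Bruna, O. Regev, M. J. Song, Y. Tang, STOC 2021; A. Gupte, N. Vafa, V. Vaikuntanathan, FOCS 2022.
[21] S. Li, I. Zadik, M. Zampetakis, ALT 2025.
[22] F. G. Jeronimo, N. Magrafta, P. Wu, arXiv:2312.15285; T. Giurgica-Tiron, A. Bouland, arXiv:2312.09206.
[23] M. Dyer, A. Frieze, Proc. Symp. Appl. Math. 44 (1991); L. Lovász, M. Simonovits, Random Struct. Algorithms 4 (1993).
[24] G. Kindler, R. O'Donnell, CCC 2012.
[25] R. Rivest, Machine Learning 2 (1987).
[26] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, J. ACM 36 (1989).
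[27] P. Bartlett, S. Mendelson, J. Mach. Learn. Res. 3 (2002).

---

# SUPPLEMENTARY INFORMATION

## A. Estimates for smooth densities

Cauchy–Schwarz gives $\int|\nabla D|\le\Lambda$ and $\int|x||\nabla D|\le\Lambda^2$. In particular, $n=-\int x\cdot\nabla D\le\Lambda^2$. It also shows that every marginal of $D$ on a subspace has Fisher information at most $\Lambda^2$. Below, $\theta(x)=u\cdot x-b$ with $|u|=1$.

**One slab.** Every one-dimensional marginal of a nonnegative $g\in W^{1,1}$ is bounded by $\frac12\int|\nabla g|$. Taking $g=D$ and $g=|x|D$ gives
$$\Pr[|\theta|\le w]\le\Lambda w,\qquad \mathbb E\big[|x|\,\mathbf 1_{|\theta|\le w}\big]\le2\Lambda^2w. \tag{4}$$
The density $p$ of $\theta$ satisfies
$$p\le\Lambda/2,\qquad |p(t)-p(t')|\le\Lambda\Big|\int_t^{t'}p\Big|^{1/2}\le\Lambda^2|t-t'|^{1/2}. \tag{5}$$

**Two slabs.** Let $p$ be a planar marginal. The Sobolev inequality $\|g\|_2\le\frac12\|\nabla g\|_1$ on $\mathbb R^2$ gives $\|p\|_2\le\Lambda$. A second application gives
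$$\|p^{3/2}\|_2\le\tfrac34\int p^{1/2}|\nabla p|\le\tfrac34\|p\|_2\Lambda\le\Lambda^2 .$$
By Hölder's inequality, a planar set of area $A$ has probability at most $(\Lambda^2A)^{2/3}$. If $\min_\pm|u\mp u'|>\alpha$, the sine of the angle between $u$ and $u'$ exceeds $\alpha/\sqrt2$. Hence
$$\Pr[|\theta|\le w,\ |\theta'|\le w]\le(6\Lambda^2w^2/\alpha)^{2/3}. \tag{6}$$

**Close hyperplanes.** If two suitably oriented hyperplanes are within distance $d$, then $|\theta-\theta'|\le d\max(1,|x|)$. Apply (4) with $w=\sqrt d$ and Markov's inequality:
$$\mathbb E|\theta-\theta'|\le2\Lambda d,\qquad \Pr[\operatorname{sign}\theta\ne\operatorname{sign}\theta']\le3\Lambda\sqrt d. \tag{7}$$

**Log-concavity.** A log-concave measure on a convex set of diameter $d$ has Cheeger constant at least $2/d$ [23]. We use the equivalent functional form. If $D$ is log-concave, $C$ is a convex subset of a ball of radius $B$, and $g$ is Lipschitz, then
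$$\inf_{a\in\mathbb R}\int_C|g-a|\,D\le B\int_C|\nabla g|\,D. \tag{8}$$

Suppose both sides of the hyperplane $\theta=0$ have probability at least $\nu$, and let $w\le\nu/(4\Lambda)$. Take $C$ to be the ball of radius $\Lambda\sqrt{2/\nu}$ about the origin, and $g$ to be $\theta/w$ clipped to $[-1,1]$. The sets $C\cap\{g=1\}$ and $C\cap\{g=-1\}$ each have probability at least $\nu/4$, so the left side of (8) is at least $\nu/2$. Therefore
$$\Pr[|\theta|\le w]\ge2\beta w,\qquad \beta:=\nu^{3/2}/(6\Lambda). \tag{9}$$

## B. Flashes point along neurons

Fix $K=105$ and a sufficiently large absolute constant $M_0$. For an integer $M\ge M_0k\Lambda$, put
$$R=M^8,\qquad \alpha=M^{-2K-16},\qquad s=M^{-8K},\qquad N=M^{K+1}/s.$$
The algorithm measures $N$ copies. A flash is an outcome with $|\omega|\ge R$ and $|c|\le M^2$, and it proposes $(\hat u,\hat u\cdot c)$ with $\hat u=\omega/|\omega|$. The output is a maximal set of proposals whose pairwise distances exceed $2/M$.

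We treat two kinds of state $\sqrt D\,\Phi$ together:

- $\Phi(x)=|F(x)\rangle$, for a record $F$;
- $\Phi(x)=e^{if(x)/s}$, for $f$ as in (3).

For a centre $c$, write $t_j=\theta_j(c)/s$, so that $\theta_j(c+sz)=s(t_j+u_j\cdot z)$. Neuron $j$ is **near** $c$ if $|t_j|\le M$. Using the unitary Fourier transform, define
$$\psi_c(z)=\phi(z)\Phi(c+sz),\qquad r(c)=\int_{|\omega|\ge R}|\hat\psi_c(\omega)|^2d\omega .$$
Call neuron $j$ **bright** if
$$\int_{|t_j|\le M,\ |c|\le M^2}D(c)\,r(c)\,dc\ge M^{-K}s .$$

**Proposition 5.** *With probability at least $1-1/M$, the output has at most $k$ members, each within $1/M$ of a neuron, and every bright neuron is within $3/M$ of a member.*

*Proof.* Put $\zeta=M^{-K-4}s$. We compare three unit vectors in $L^2(dc\,dz)$:
$$\Psi_0=\sqrt{D(c+sz)}\,\psi_c(z),\qquad \Psi_1=\sqrt{D(c)}\,\psi_c(z),\qquad \Psi_2=\sqrt{D(c)}\,\tilde\psi_c(z),$$
where $\tilde\psi_c$ is defined in Step 2. A Fourier transform in $z$ turns $\Psi_i$ into a distribution $P_i$ on $(c,\omega)$, and $P_0$ is the actual outcome distribution. For every event $E$,
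$$\big|\sqrt{P_i(E)}-\sqrt{P_j(E)}\big|\le\|\Psi_i-\Psi_j\|. \tag{10}$$

*Step 1: freezing the density.* For standard Gaussian $z$,
$$\|\Psi_0-\Psi_1\|^2\le s^2\,\mathbb E_z\|z\cdot\nabla\sqrt D\|_2^2\le s^2\Lambda^2/4\le\zeta .$$

*Step 2: making each window one-dimensional.* Call $c$ a **crossing** if two near neurons have $\min_\pm|u_i\mp u_j|>\alpha$. At a crossing, let $\tilde\psi_c$ be $\phi$ times a fixed unit vector. At any other centre, obtain $\tilde\psi_c$ from $\psi_c$ by two changes.

- Replace each neuron that is not near by the constant or affine branch it takes at $c$. This changes $\Phi$ on a set of Gaussian measure at most $ke^{-M^2/2}$.
- Let $u$ be the normal of the first near neuron. For each near $j$, replace $u_j\cdot z$ by $\pm u\cdot z$, choosing the sign so that $|u_j\mp u|\le\alpha$.

The second change flips a threshold neuron only if $|t_j+u_j\cdot z|\le\sqrt\alpha$ or $|(u_j\mp u)\cdot z|\ge\sqrt\alpha$. This has probability at most $2\sqrt\alpha$. In the ReLU case it changes the phase by at most $\alpha$ in root mean square.

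By (4), centres with a near neuron have mass at most $k\Lambda Ms$. Using (6) for crossings,
$$\|\Psi_1-\Psi_2\|^2\le4ke^{-M^2/2}+4k^2\Lambda M\sqrt\alpha\,s+4k^2(6\Lambda^2M^2s^2/\alpha)^{2/3}.$$
Each term is at most $M^{-K-5}s$. For the last one this uses $8K\ge7K+61$. The sum is therefore at most $\zeta$, and so is the mass of the crossings.

*Step 3: directions under $P_2$.* Let $c$ be a non-crossing with a near neuron. Then $\tilde\psi_c$ is a function of $u\cdot z$, multiplied by a Gaussian in the orthogonal directions and a plane wave of frequency at most $1$.

The component $\omega_\perp$ orthogonal to $u$ is thus Gaussian, with covariance $I/4$ and mean of norm at most $1$. For $\xi\sim N(0,I_n/4)$ we have $\mathbb Ee^{|\xi|^2}=2^{n/2}$. Since $n\le R$, it follows that $|\omega_\perp|\le2\sqrt R$ except with probability $e^{-R/2}$. At all other centres the same bound holds for the whole of $\omega$, which rules out a flash.

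If $|\omega|\ge R$ and $|\omega_\perp|\le2\sqrt R$, then $\min_\pm|\hat u\mp u|\le3M^{-4}$. For $|c|\le M^2$, the distance from the proposal to each near neuron is then at most
$$(3M^{-4}+\alpha)(1+M^2)+Ms\le1/M .$$
Call a flash **faithful** if it has a near neuron and its proposal is within $1/M$ of every near neuron. We have shown that unfaithful flashes have $P_2$-probability at most $e^{-R/2}\le\zeta$.

*Step 4: conclusion.* By (10), unfaithful flashes have $P_0$-probability at most $9\zeta$. The chance of seeing one among $N$ copies is at most $9M^{-3}$.

If $j$ is bright, (10) shows that a flash with $j$ near its centre has $P_0$-probability at least $M^{-K}s/4$. All $N$ copies miss this event with probability at most $e^{-M/4}$. The total failure probability is at most $9M^{-3}+ke^{-M/4}\le1/M$.

Otherwise every proposal is within $1/M$ of a neuron. Two retained proposals cannot be that close to the same neuron, so at most $k$ are retained. Maximality gives the bound $3/M$. ∎

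## C. Brightness of threshold neurons

The next lemma is a simple instance of the principle that functions with discrete values have heavy Fourier tails; compare [24].

**Lemma 6.** *Let $G$ be a step function on $\mathbb R$ with at most $k\le R^2$ jumps. Put $v=\Pr[G(g)\ne G(g')]$ for independent standard normal $g,g'$. Then the Fourier transform of $\phi(t)|G(t)\rangle$ has mass at least $v^2/(500R^2)$ on $|\omega|\ge R$.*

*Proof.* Assume $v>0$. Put $h=v/(11R^2)$ and $p_h=\Pr[G(g+h/2)\ne G(g-h/2)]$. The overlap of the state with its translate by $h$ is
$$\mathbb E\cos h\omega=e^{-h^2/8}(1-p_h).$$
Hence
$$p_h\le\mathbb E(1-\cos h\omega)\le h^2R^2/2+2\Pr[|\omega|\ge R]. \tag{11}$$

Choose $T$ with $\Pr[|g|>T]=v/4$. The normal hazard rate on $[0,\infty)$ is at least $\sqrt{2/\pi}$, so the normal density on $[-T,T]$ is at least $v/11$.

The jumps divide $[-T,T]$ into at most $k+1$ pieces. Pieces of length at most $h$ have total probability at most $kh\le v/11$. Since $2(v/4+v/11)<v$, two pieces longer than $h$ carry different values.

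Every progression $t+h\mathbb Z$ meets both pieces, so it has two consecutive points in $[-T,T]$ with different values. The midpoints of such pairs form a set of length at least $h$. Thus $p_h\ge vh/11$, and (11) gives $\Pr[|\omega|\ge R]\ge v^2/(484R^2)$. ∎

For independent standard Gaussian vectors $z,z'$, define
$$v(c)=\Pr[F(c+sz)\ne F(c+sz')],\qquad A_j=\{c:\ |t_j|\le1/\gamma,\ v(c)\ge\gamma\}.$$

**Lemma 7.** *If $M\ge M_0k\Lambda/\gamma$ and $D(A_j)\ge\gamma s$, then $j$ is bright.*

*Proof.* Change $z$ into $z'$ one coordinate at a time. For some $i$, resampling coordinate $i$ changes the record with probability at least $v(c)/n$.

On lines in that direction, $F$ has at most $k$ jumps. By Plancherel's theorem, the distribution of $\omega_i$ is the Gaussian average of the one-dimensional Fourier distributions on these lines. Lemma 6 and Jensen's inequality give
$$r(c)\ge\frac{v(c)^2}{500n^2R^2}\ge M^{-22}\qquad(c\in A_j).$$
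By (4), the part of $A_j$ with $|c|>M^2$ has mass at most $2\Lambda^2s/(\gamma M^2)\le\gamma s/2$. The brightness integral is therefore at least $M^{-23}s$. ∎

**Proof of Theorem 1.** Take $M=\lceil M_0k\Lambda/(\gamma\delta\eta)\rceil$. Let $j$ be $\gamma$-visible, with hyperplane $H$ and witnessing set $E\subset H$. For $|t|\le s$, integration along $u_j$ and Cauchy–Schwarz give
$$\|\sqrt D(\cdot+tu_j)-\sqrt D\|_{L^2(H)}\le\Lambda\sqrt s/2 .$$
So the integral of $D$ over $E+tu_j$ is at least $\gamma/2$. The union of these slices has mass at least $\gamma s$.

For $c$ in this union, $|t_j|\le1$. The points $c+sz$ and $c+sz'$ then fall on opposite sides of $H$ with probability greater than $0.26$. Both lie in the witnessing ball except with probability at most $8ns^2/\gamma^2$. Thus $v(c)\ge1/4\ge\gamma$, and the union lies in $A_j$. Lemma 7 and Proposition 5 complete the proof. ∎

## D. Feedforward networks of threshold neurons

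Here we prove Theorem 2. Run the algorithm of Appendix B, then measure $N_0$ fresh copies to obtain classical examples.

In cases (a) and (b), fit each output by linear programming as a threshold function of the listed halfspaces. In case (c), use Rivest's greedy algorithm [25] to fit a decision list of the listed halfspaces and their complements. Both methods find a consistent hypothesis whenever one exists.

For a fixed list, each threshold output has VC dimension at most $k+1$, and there are at most $2^{O(k\log k+km)}$ decision lists. By [26], we can therefore fix $N_0=\mathrm{poly}(k,m,1/\epsilon,1/\eta)$ so that every consistent hypothesis has error at most $\epsilon$, except with probability $\eta/4$. This number does not depend on $M$, because the list has at most $k$ members.

Put $\nu=\eta/(4kN_0)$. It suffices to show that some hypothesis over the list differs from $y$ with probability at most $k\nu$. That hypothesis is then consistent with the sample except with probability $\eta/4$.

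In each case, take $M\ge M_0k\Lambda/\gamma$ so large that $1/M\le\eta/4$ and $3\Lambda\sqrt{3/M}\le\nu/2$. By (7), each bright neuron then agrees with a listed halfspace or its complement, except with probability $\nu/2$.

**Case (a).** Take $\gamma=\beta$ from (9). The record includes $h_j$, so $v(c)\ge1/4$ whenever $|t_j|\le1$. If both values of $h_j$ have probability at least $\nu$, then (9) gives $D(A_j)\ge\gamma s$, and $j$ is bright. Every other neuron is within $\nu$ of a constant. Substituting the listed halfspaces and these constants into the true output layer gives the required hypothesis.

**Case (b).** Every neuron is bright, by the proof of Theorem 1. The same substitution applies.

**Case (c).** Set
$$B=3\Lambda/\sqrt\nu,\qquad \gamma=\big(\nu/(64k\Lambda^2B)\big)^4,\qquad V=\{j:D(A_j)\ge\gamma s\}.$$
All neurons in $V$ are bright. We show that the sublist indexed by $V$, suitably relabelled, has error at most $\nu/2$.

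For $j\in V$, define the convex set
$$C_j=\{c:\ |c|\le B,\ t_j>1/\gamma,\ t_i<-1/\gamma\text{ for all }i\in V\text{ with }i<j\}.$$
Define $C_{k+1}$ in the same way, without the condition on $t_j$. These sets are disjoint, and each lies in the region of one rule of the sublist. By (4), their union $C$ misses mass at most $\Lambda^2/B^2+k\Lambda s/\gamma$.

*The label rarely varies within $C$.* The Gaussian tail bound gives $v(c)\le\sum_ie^{-t_i^2/2}$. Hence, by (5),
$$\int v^{1/4}D\le\sum_i\int e^{-t_i^2/8}D\le3k\Lambda s .$$
If $c\in C_j$, the label cannot change unless a neuron $i\le j$ changes, so $v(c)\le\sum_{i\le j}e^{-t_i^2/2}$. If also $v(c)\ge\gamma$, then some $i\le j$ satisfies
$$|t_i|\le\sqrt{2\ln(k/\gamma)}\le1/\gamma .$$
The definition of $C_j$ forces $i\notin V$, and $c\in A_i$. Such centres have total mass at most $k\gamma s$. Splitting at $v=\gamma$ gives
$$\int_C\sqrt v\,D\le k\gamma s+3\gamma^{1/4}k\Lambda s\le4k\Lambda\gamma^{1/4}s. \tag{12}$$

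*The label is nearly constant on each $C_j$.* For a label $\ell$, let $g_\ell(c)=\Pr_z[y(c+sz)=\ell]$. Then
$$\nabla g_\ell(c)=s^{-1}\,\mathbb E\big[z\,(\mathbf 1_{y(c+sz)=\ell}-\mathbf 1_{y(c+sz')=\ell})\big].$$
Cauchy–Schwarz gives $\sum_\ell|\nabla g_\ell|\le2\sqrt{nv}/s$. By (8) and (12),
$$\sum_{j,\ell}\inf_a\int_{C_j}|g_\ell-a|\,D\le8k\Lambda^2B\gamma^{1/4}=\nu/8 .$$
By (4), replacing every $g_\ell$ by $\mathbf 1_{y=\ell}$ increases this sum by at most $2\Pr[y(c+sz)\ne y(c)]\le2k\Lambda s$.

Suppose the labels occupy fractions $p_\ell$ of $C_j$. After the replacement, the contribution of $C_j$ is
$$D(C_j)\sum_\ell\min(p_\ell,1-p_\ell)\ge D(C_j)\big(1-\max_\ell p_\ell\big).$$
Give each rule the most common label on its set $C_j$. The error of the sublist is then at most
$$\nu/9+k\Lambda s/\gamma+\nu/8+2k\Lambda s\le\nu/2 .$$
Replacing its neurons by the listed ones adds at most $k\nu/2$. ∎

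## E. Networks of rectified linear neurons

Here we prove Theorem 3.

**Preparing the phase.** Let $J$ be the number of multiples $\ell$ of $\tau$ in $[-L,L]$. Project the label register onto $J^{-1/2}\sum_\ell e^{-i\ell/s}|\ell\rangle$. Since $|f(x)|\le|x|+\Lambda$, for large $L$ this succeeds with probability at least $1/(2J)$. It leaves a state within $O(\tau/s+\Lambda/L)$ of $\sqrt D\,e^{if/s}$.

For polynomial $L$ and small enough inverse-polynomial $\tau$, this error is below $\eta/(10N)$. We may therefore apply Proposition 5 to the exact phase state.

Let $\mathcal N$ denote the standard normal density. For a unit vector $u$, put
$$\kappa(c)=\sum_ja_j(u\cdot u_j)^2\,\mathcal N(t_j).$$

**Lemma 8.** *If $M\ge M_0k\Lambda/\gamma$ and $|\kappa(c)|\ge\gamma$, then $r(c)\ge M^{-104}$.*

*Proof.* Write $\psi_c=\phi e^{i\Theta}$, where $\Theta(z)=\sum_ja_j\max\{0,t_j+u_j\cdot z\}$ is $1$-Lipschitz. For $h\le1$, define
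$$\Delta g(z)=g(z+hu)-2g(z)+g(z-hu).$$
Splitting the frequencies at $R$ gives $\|\Delta\psi_c\|\le h^2R^2+4\sqrt{r(c)}$.

Let $d_\pm=\Theta(z\pm hu)-\Theta(z)$. Then $|d_\pm|\le h$ and $e^{id_\pm}=1+id_\pm+O(h^2)$. Also $\|\Delta\phi\|=O(h^2)$ and $\|\phi(\cdot\pm hu)-\phi\|=O(h)$, with absolute constants. Consequently
$$\|\Delta\psi_c-i\psi_c\Delta\Theta\|=O(h^2).$$
The function $\Delta\Theta$ vanishes outside the slabs $|t_j+u_j\cdot z|\le h$, which have Gaussian measure at most $kh$. By Cauchy–Schwarz,
$$|\mathbb E_z\Delta\Theta|\le\sqrt{kh}\,\big(O(h^2R^2)+4\sqrt{r(c)}\big).$$

On the other hand, $t\mapsto\mathbb E\max\{0,t+g\}$ has second derivative $\mathcal N(t)$ for standard normal $g$. Hence $\mathbb E_z\Delta\Theta=h^2\kappa(c)+O(h^3)$.

Take $h$ to be a small constant times $\gamma^2/(kR^4)$. Comparing the two estimates gives $4\sqrt{kh\,r(c)}\ge h^2\gamma/2$. Thus $r(c)=\Omega(\gamma^8/(k^4R^{12}))$, which exceeds $M^{-104}$. ∎

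**Clusters.** Neurons may nearly coincide and cancel, so we group them. Choose the following parameters in order, all polynomially bounded or inverse-polynomial:

- $\nu=(\epsilon/(16k\Lambda))^2$, and $\beta$ as in (9);
- $\delta$ such that $\Lambda^2(k\delta)^{1/6}$ is a sufficiently small constant times $\nu\beta$;
- $\gamma=(\nu\beta/(12k\Lambda))^2$;
- $M=\lceil M_0k\Lambda/(\gamma\delta\eta)\rceil$.

Link neurons whose distance is at most $\delta$. Each connected component $\mathcal C$ has diameter at most $k\delta$. Choose a representative $\theta=u\cdot x-b$ and put $a_{\mathcal C}=\sum_{j\in\mathcal C}a_j$. Call the cluster **major** if $|a_{\mathcal C}|\ge\nu$ and both signs of $\theta$ have probability at least $\nu$.

**Every major cluster contains a bright neuron.** Let $p$ and $p_j$ be the densities of $\theta$ and $\theta_j$. By (9), $p(0)\ge\beta$.

For $j\in\mathcal C$, inequality (7) shows that $\Pr[|\theta|\le w]$ and $\Pr[|\theta_j|\le w]$ differ by at most $6\Lambda\sqrt{k\delta}$. Taking $w=(k\delta)^{1/3}$ and using (5), we get
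$$|p_j(0)-p(0)|\le5\Lambda^2(k\delta)^{1/6}.$$
Inequality (5) also gives $\int\mathcal N(t_j)D=s\,(p_j(0)+O(\Lambda^2\sqrt s))$. Finally, $(u\cdot u_j)^2=1-O(k^2\delta^2)$.

Let $\kappa_{\mathcal C}$ be the part of $\kappa$ contributed by the cluster. These estimates yield
$$\Big|\int\kappa_{\mathcal C}D\Big|\ge s\Big(|a_{\mathcal C}|\,p(0)-O\big(\Lambda^2(k\delta)^{1/6}\big)\Big)\ge s\nu\beta/2 .$$
Centres with $|\kappa_{\mathcal C}|\le2\gamma$ contribute at most
$$\sqrt{2\gamma}\sum_j\int\mathcal N(t_j)^{1/2}D\le3\sqrt\gamma\,k\Lambda s=s\nu\beta/4 .$$
Since $|\kappa_{\mathcal C}|\le1$, the set $X=\{|\kappa_{\mathcal C}|>2\gamma\}$ has mass at least $s\nu\beta/4$. At each of its points, some $j\in\mathcal C$ has $|t_j|\le1/\gamma$.

Remove from $X$ the crossings and the centres with $|c|>M^2$. By (4) and Step 2 of Appendix B, mass at least $s\nu\beta/8$ remains. At a remaining centre, any two near neurons are within $\alpha(1+M^2)+2Ms<\delta$ of each other. All near neurons therefore belong to $\mathcal C$, and
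$$|\kappa|\ge2\gamma-\mathcal N(M)\ge\gamma .$$
Some member of $\mathcal C$ is near a subset of these centres of mass at least $s\nu\beta/(8k)\ge s/M$. By Lemma 8, that member is bright.

**Fitting the output.** Write $f=\frac12\sum_ja_j(\theta_j+|\theta_j|)$ and make the following changes.

1. Replace every $|\theta_j|$ by the absolute value of its representative.
2. In a major cluster, replace the representative by a listed hyperplane within $k\delta+3/M$ of it.
3. Drop the absolute-value term of each cluster with $|a_{\mathcal C}|<\nu$.
4. In each remaining cluster, replace $|\theta|$ by $\pm\theta$, according to the more likely sign.

By (7), the first two changes cost $O(\Lambda k\delta)$ in $L^1(D)$. Since $\mathbb E\theta^2\le4\Lambda^2$, the last two cost at most $2k\Lambda\sqrt\nu=\epsilon/8$. Thus $f$ is within $\epsilon/4$ of a function
$$w_0+w\cdot x+\sum_i\hat a_i|\hat\theta_i(x)|,\qquad |w_0|\le\Lambda,\quad \|w\|_\infty\le1,\quad |\hat a_i|\le1,$$
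where the $\hat\theta_i$ are the listed hyperplanes.

Minimize the absolute loss over this class on $N_0$ classical examples. This is a linear program. The features and labels have polynomially bounded second moments, so symmetrization and contraction [27] bound the expected uniform deviation of the loss by $\mathrm{poly}(k,\Lambda)/\sqrt{N_0}$.

For polynomial $N_0$, Markov's inequality makes the deviation at most $\epsilon/4$, except with probability $\eta/4$. The minimizer then has error at most $3\epsilon/4+\tau\le\epsilon$. Each absolute value is twice a ReLU plus an affine term, so the hypothesis has the required form. ∎

## F. Hardness reductions

Here we prove Theorem 4. Let $\chi(t)=1$ if $t\bmod1\in[0,1/2)$, and $\chi(t)=-1$ otherwise. On an interval of polynomial length, $\chi$ is a decision list of polynomially many thresholds.

Each reduction turns a challenge sample $(a,b)$ into one training example or one copy of the learner's state. Genuine LWE samples give valid data up to negligible error. Uniform samples give labels independent of the inputs. Testing the learned hypothesis on fresh samples then distinguishes the two cases.

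**(i)** Take $D=N(0,nI)$ and $y(x)=\chi(\sigma\cdot x)$, truncated outside $|\sigma\cdot x|\le n^3$. The truncation affects negligible mass.

Choose $x_0$ uniformly in $a/q+[0,1/q)^n$, and sample $x$ from $D$ conditioned on $x\equiv x_0\pmod1$. Since $D\bmod1$ is exponentially close to uniform, $x$ is negligibly far from having distribution $D$. Moreover,
$$\sigma\cdot x\equiv b/q+O(n^2/q)\pmod1 .$$
The label $\chi(b/q)$ is therefore correct unless $b/q$ is within $O(n^2/q)$ of a multiple of $1/2$. This event is efficiently testable and negligible for uniform $b$, so it is negligible for LWE samples too.

For ReLU networks, use $f(x)=n^{-6}\operatorname{dist}(\sigma\cdot x,\mathbb Z)$, set to zero outside the same range. For large $n$ this has the form (3), with $\Lambda=n^3$. Supply the rounding of $n^{-6}\operatorname{dist}(b/q,\mathbb Z)$ as the label. For inverse-polynomial $\tau$, it is correct except with negligible probability by the same argument. With uniform samples, every predictor of the unrounded value has error $\Omega(n^{-6})$.

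**(ii)** Use $n\log_2q$ standard Gaussian features. The first layer takes their signs, which encode a uniform $a\in\mathbb Z_q^n$. The quantity $\sigma\cdot a/q$ is affine in these signs and bounded by $n^2$. A second hidden layer and one output therefore compute $\chi(\sigma\cdot a/q)$.

Tracing out the hidden qubits leaves a uniform mixture over $a$. Each component is the Gaussian wave function restricted to one orthant, together with its label. It is a product state, and we prepare it from $(a,\chi(b/q))$.

**(iii)** Choose a uniform bit $\mu$ and set $b'=b+\mu q/2\bmod q$. Encode $(a,b')$ as a vector of signs. Perturb each coordinate independently, with density proportional to $\cos^2(\pi n^3t/2)$ on $|t|\le n^{-3}$. The resulting density is a mixture of disjoint bumps and is $\mathrm{poly}(n)$-smooth.

Extend $(b'-\sigma\cdot a)/q+1/4$ to an affine function of the features. On each bump it equals $1/4+\mu/2+o(1)$ modulo one. Applying $\chi$ gives the label $(-1)^\mu$ with one hidden layer.

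Add the signs of the features as hidden neurons with zero output weight. The learner's part of the forward-pass state is now a mixture of single labelled bumps, each of which we prepare from one sample. For uniform $b$, the bit $\mu$ is independent of the input. ∎

## G. Finite registers

Divide $[-L,L]^n$ into cubes $Q$ of side $\lambda$, with centres $x_Q$. The digital version of (1) is the normalization of
$$\sum_Q\sqrt{D(Q)}\,|Q\rangle|F(x_Q)\rangle .$$
Identify $|Q\rangle$ with the function $\lambda^{-n/2}\mathbf 1_Q$. The squared distance from (1) is then
$$O\big(\lambda^2\Lambda^2+k\Lambda\sqrt n\,\lambda+\Lambda^2/L^2\big).$$
The first term comes from the Poincaré inequality on each cube. The second comes from (4), applied to cubes that meet a hyperplane. The third comes from Markov's inequality. For the phase state, the second term is replaced by $n\lambda^2/s^2$.

For polynomial $L$ and $1/\lambda$, these errors sum to a small fraction of $\eta$ over all the states that are measured. If the data use a finer dyadic grid, the extra low-order qubits can be discarded, since both digital states are close to the same continuous one.

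Each feature now occupies a space of polynomial dimension. Truncate and round the two outcomes of its measurement to inverse-polynomial accuracy. This gives a measurement with polynomially many outcomes, whose matrix entries are explicit integrals. It can be compiled into a polynomial-size circuit on logarithmically many qubits, and the same circuit is applied to every feature.
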